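\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\title{Minimax rates for partially observed\\ stochastic hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a stochastic hybrid system, a discrete state selects the drift of a diffusion and jumps at rates that depend on the position of the diffusion. We study nonparametric estimation of the drifts $\mu$ and the Q matrix from a continuous record of the position on $[0,T]$, with the discrete state hidden. The system is stationary on the $d$ dimensional torus. It has unit diffusion coefficient, a known number of states, rates bounded away from zero, and coefficients in a H\"older ball of non-integer order $s$. First, when the differences of the drifts are bounded away from gradient fields, we show that the squared Hellinger distance between two systems is comparable to $\min\{1,T(\|\mu-\mu'\|_{L^2}^2+\|Q-Q'\|_{H^{-1}}^2)\}$, up to relabelling and for large $T$. Then, by constructing a spectral estimator, we show that the minimax $L^2$ rates are $T^{-s/(2s+d)}$ for $\mu$ and $T^{-s/(2s+d+2)}$ for $Q$. Hiding the state thus costs one derivative for the switching rates and nothing for the drifts. If two smooth drifts differ by a gradient, the system is not identifiable. If the drifts are smooth and known, gradients or not, the same rate for $Q$ is attained on every closed class of identifiable Q matrices.
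\end{abstract}

\section{Introduction}
Let $Z=(X,Y)$ be a Markov process whose discrete part $X$ takes values in the standard basis $\{e_1,\dots,e_k\}$ of $\R^k$, $k\geq2$, and whose continuous part $Y$ moves on the torus $\T=\R^d/\mathbb{Z}^d$. While $X=e_i$,
\[
 \dd Y_t=\mu_i(Y_t)\dd t+\dd W_t
\]
for a Brownian motion $W$, and $X$ jumps to $e_j$ at the rate $q_{ji}(Y_t)$. Such a process is called a stochastic hybrid system. The Q matrix $Q=[q_{ji}]$ has zero column sums. We identify a function of $Z$ with a map $f:\T\to\R^k$ and put $\mu^a=\diag(\mu_1^a,\dots,\mu_k^a)$, $a=1,\dots,d$. The generator is then
\begin{equation}\label{gen}
 \mathcal{L}f=\frac12\Delta f+\sum_a\mu^a\partial_af+Q^\top f.
\end{equation}
Periodic systems of this kind are standard models of molecular motors~\cite{JAP}, where the position is recorded and the chemical state is not.

Motivated by single-molecule data, Fukasawa~\cite{F} derived a finite dimensional filter, the likelihood and the EM algorithm for parametric families when only $Y$ is observed. He left open when the parameter is identifiable and how precisely it can be estimated. We take up these questions without a parametric model.

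Fix a non-integer $s>0$ and $R\geq4k$. A {\it system} is a pair $\theta=(\mu,Q)$ with entries in the H\"older space $C^s(\T)$ and $q_{ji}>0$ for $j\neq i$. We write $P^\theta_T$ for the law of the stationary process $Y$ on $[0,T]$, and $\|\cdot\|$ for the norm of $L^2(\T)$. Let
\begin{align*}
 \Theta&=\{\theta:\ \|\mu_i\|_{C^s}\leq R,\ \|q_{ji}\|_{C^s}\leq R,\ q_{ji}\geq1/R\ \text{ for all } i\neq j\},\\
 \delta(\mu)&=\min_{i\neq j}\inf_{U\in H^1(\T)}\|\mu_i-\mu_j-\nabla U\|,\qquad
 \Theta_*=\{\theta\in\Theta:\ \delta(\mu)\geq1/R\}.
\end{align*}
Both sets are compact in the uniform norm. For $d=1$, the condition $\delta(\mu)>0$ says that the means $\int\mu_i$ are distinct. For $d\geq2$, it says that any two drifts differ in their means or in their curls. The drifts may cross, or coincide on open sets. Denote by $\theta^\sigma$ the system relabelled by a permutation $\sigma$, and put
\[
 |\theta-\theta'|_*^2=\|\mu-\mu'\|^2+\|Q-Q'\|_{H^{-1}}^2,\qquad
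 \rho(\theta,\theta')=\min_\sigma|\theta^\sigma-\theta'|_*,
\]
where $\|f\|_{H^{-1}}=\|(1-\Delta)^{-1/2}f\|$.

Our first main result (Theorem~\ref{hel}) is that, for all $\theta,\theta'\in\Theta_*$ and all $T$ beyond a constant, the Hellinger distance $d_H$ satisfies
\[
 d_H^2(P_T^\theta,P_T^{\theta'})\asymp\min\{1,T\rho(\theta,\theta')^2\}.
\]
The second (Theorem~\ref{minimax}) is that the minimax $L^2$ rates over $\Theta_*$ are exactly
\[
 T^{-s/(2s+d)}\ \text{ for }\mu,\qquad T^{-s/(2s+d+2)}\ \text{ for }Q.
\]
When $X$ is observed, ratios of kernel estimators attain the first rate for both $\mu$ and $Q$. Hiding $X$ therefore turns the estimation of $Q$ into an inverse problem of degree one. The reason is that $Q$ enters the filter through a time integral along a Brownian path, which averages out spatial oscillations. Our estimator comes from a linear eigenvalue problem and needs no initial guess. For $\mu\in C^{s+1}$, the condition $\delta(\mu)>0$ is necessary for identifiability (Theorem~\ref{nonid}). When $\mu\in C^{s+1}$ is known, it can be dropped: the rate for $Q$ then holds on every closed class of identifiable Q matrices in $\Theta$ (Theorem~\ref{known}). This covers forces derived from known potentials.

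The closest earlier results are parametric. Chigansky~\cite{Chi} proved asymptotic normality of the maximum likelihood estimator for constant coefficients, with identifiability and positivity of the Fisher information as hypotheses. Cheng~\cite{Ch1} proved filter stability and local asymptotic normality for position-dependent rates. His efficiency bounds assume that the information matrix is nonsingular. The nonparametric theory in \cite{Ch2} has the discrete state observed. In discrete time, identifiability with feedback is studied in \cite{BR}. For nondegenerate nonparametric hidden Markov models, hiding the state does not change the minimax rate; see \cite{AGN} and the references therein. To our knowledge, minimax rates for hidden position-dependent switching rates have not been obtained before.

Several of our tools have precedents. Factoring the covariance of past and future is the basis of spectral learning of hidden Markov models~\cite{HKZ}. Gobet, Hoffmann and Rei\ss~\cite{GHR} used a spectral estimator for a different ill-posed problem, that of scalar diffusions sampled at low frequency. Our eigenvalue problem is that of a connection Laplacian, an operator used in data analysis by Singer and Wu~\cite{SW}. The equivalences in Section~2 are position-dependent versions of those of aggregated Markov chains~\cite{K}. The use of a Poisson equation in Section~3 goes back to Zvonkin~\cite{Zv}.

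In Section~2, we study which systems are minimal. In Section~3, we bound the relative entropy by means of the filter of \cite{F}. In Sections~4 and~5, we introduce observable moments and reconstruct the system from them. The main theorems are proved in Section~6. Section~7 treats known drifts, and Section~8 draws a consequence for the EM algorithm. Positive constants $c$, $C$ change from line to line. They depend only on $d,k,s,R$ and on the class of systems under consideration.

\section{Minimal systems}
Here we collect basic properties of the process and explain the role of $\delta(\mu)$. Let $S_t=e^{t\mathcal{L}}$ and let $p_t(z,z')$ be the transition density. Every system belongs to $\Theta$ for some $R$.

\begin{lem}\label{basic}
The following hold uniformly in $\theta\in\Theta$.
\begin{enumerate}
\item $c\leq p_1(z,z')\leq C$. There is a unique stationary density $p:\T\to\R^k$, its components lie in $[c,C]$, and $|p_n(z,z')-p(z')|\leq Ce^{-cn}$ for integers $n\geq1$.
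\item $\|p\|_{C^{s+1}}\leq C$, and $\|S_uf\|_{C^{s+2}}\leq C_t\|f\|_\infty$ for $u\geq t>0$.
\item The time reversal of $Z$ is the system $\theta^*$ with $\mu_i^*=\nabla\log p_i-\mu_i$ and $q^*_{ji}=q_{ij}p_j/p_i$ for $j\neq i$. In particular $\delta(\mu^*)=\delta(\mu)$.
\end{enumerate}
\end{lem}
{\it Proof: } With $X$ frozen, the transition density has two-sided Gaussian bounds depending only on $d$ and $R$~\cite{Ar}. Expand $p_1$ in the number of jumps. The upper bounds sum to an exponential series, and the terms with at most one jump give the lower bound. Doeblin's argument gives the rest of 1. Part 2 follows by applying the Schauder estimates~\cite{Kr} repeatedly to the components of $\partial_tf=\mathcal{L}f$ and of $\frac12\Delta p-\sum_a\partial_a(\mu^ap)+Qp=0$. For 3, compute the adjoint of $\mathcal{L}$ in $L^2(p)$. \hfill////\\

We next recall the filter. Under a measure $P^0$, let $Y=y+W$ and, given $Y$, let $X$ be the chain with Q matrix $Q(Y_t)$ started at $e_i$. Let $\Lambda$ be the Girsanov density that adds the drift $\mu$ to $Y$. Define an invertible $k\times k$ matrix process by
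\begin{equation}\label{Xi}
 \dd\Xi_t=Q(Y_t)\Xi_t\dd t+\sum_a\mu^a(Y_t)\Xi_t\dd W^a_t,\qquad\Xi_0=I.
\end{equation}
Theorem~4.2 of \cite{F} states that
\begin{equation}\label{dens}
 (\Xi_t)_{ji}=E^0[\Lambda_t1_{\{X_t=e_j\}}\,|\,Y_{[0,t]}].
\end{equation}
Thus, for the system started at $(e_i,y)$, the density of $(Y_{[0,t]},X_t)$ with respect to Wiener measure times counting measure is $(j\mapsto(\Xi_t)_{ji})$.

Let $\one=(1,\dots,1)^\top$ and let $\mathcal{V}$ be the linear span of the functions
\begin{equation}\label{words}
 \varphi_0S_{u_1}\varphi_1\cdots S_{u_n}\varphi_n\one,\qquad n\geq0,\ u_l>0,
\end{equation}
where the $\varphi_l$ are real trigonometric polynomials. These are conditional expectations, given $Z_0$, of functionals of the future of $Y$. They belong to $C^{s+2}$. Put $V(y)=\{f(y):f\in\mathcal{V}\}$, and define $\mathcal{V}^*$ and $V^*$ in the same way from $\theta^*$. We call $\theta$ {\it minimal} if $V(y)=V^*(y)=\R^k$ for all $y$.

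\begin{thm}\label{bundle}
For every system, $\dim V(y)$ is constant and the orthogonal projection onto $V(y)$ is of class $C^{s+2}$. For every piecewise smooth path $\gamma$ ending at $y$,
\begin{equation}\label{transport}
 \Bigl(\exp\Bigl\{-\int_\gamma\mu_i\Bigr\}\Bigr)_{i=1}^k\in V(y).
\end{equation}
If $\delta(\mu)>0$, then $\theta$ is minimal.
\end{thm}
{\it Proof: } Fix $y$ and $b\perp V(y)$. For $f\in\mathcal{V}$ and $0<t_1<\dots<t_n<1$, (\ref{dens}) gives
\[
 E^0\Bigl[\prod_l\varphi_l(Y_{t_l})\langle\Xi_1b,f(Y_1)\rangle\Bigr]
 =\langle b,(S_{t_1}\varphi_1\cdots\varphi_nS_{1-t_n}f)(y)\rangle=0.
\]
Such products are total among square integrable functionals of $Y_{[0,1]}$, so $\Xi_1b\perp f(Y_1)$ almost surely. Let $r$ be the largest dimension of $V$. Choose $f_1,\dots,f_r\in\mathcal{V}$ that are linearly independent on some ball. With positive probability $Y_1$ lies in this ball, and $\Xi_1$ is invertible. Hence $\dim V(y)^\perp\leq k-r$. So the dimension is constant, and $V$ has local frames in $\mathcal{V}$.

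For $f\in\mathcal{V}$ we have $\mathcal{L}f(y)=\lim_{t\to0}(S_tf-f)(y)/t\in V(y)$. Since
\[
 \mathcal{L}(\varphi f)-\varphi\mathcal{L}f-\tfrac12(\Delta\varphi)f=\sum_a\partial_a\varphi\,(\partial_a+\mu^a)f,
\]
also $(\partial_a+\mu^a)f(y)\in V(y)$. The equation $\dot v+\sum_a\dot\gamma^a\mu^a(\gamma)v=0$ can therefore be solved within local frames of $V$, so a solution that starts in $V$ stays in $V$. Starting from $\one$, we get (\ref{transport}).

Suppose $\delta(\mu)>0$. For each pair $i\neq j$ there is a loop at $y$ along which $\mu_i-\mu_j$ has nonzero integral. A suitable integer combination $\gamma$ of these loops makes the $k$ numbers $\int_\gamma\mu_i$ distinct. Apply (\ref{transport}) to $\gamma$ traversed $0,1,\dots,k-1$ times. The resulting vectors form a nonsingular Vandermonde matrix, so $V(y)=\R^k$. The same argument applies to $\theta^*$. \hfill////

\begin{lem}\label{conj}
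Let $\theta$ be a system and let $N:\T\to GL_k(\R)$ be of class $C^{s+2}$. Suppose that $N\one=\one$ and $\partial_aN+\mu'^aN=N\mu^a$ for a drift $\mu'\in C^s$. Define
\[
 Q'^\top=\Bigl(NQ^\top-\frac12\Delta N-\sum_a\mu'^a\partial_aN\Bigr)N^{-1}.
\]
If the off-diagonal entries of $Q'$ are positive, then $\theta'=(\mu',Q')$ is a system and $P_T^{\theta'}=P_T^\theta$ for all $T$.
\end{lem}
{\it Proof: } We have $Q'^\top\one=0$ and $\mathcal{L}'N=N\mathcal{L}$, so $S_t'=NS_tN^{-1}$. The signed density $(N^\top)^{-1}p$ is invariant for $\theta'$ and has mass one. It therefore equals $p'$. Since $N$ fixes $\one$ and commutes with scalar functions, the stationary expectations of (\ref{words}) agree for $\theta$ and $\theta'$. \hfill////

\begin{thm}\label{nonid}
If $\mu\in C^{s+1}$ and $\delta(\mu)=0$, then every $C^s$ neighbourhood of $\theta$ contains a continuum of systems with the same law of $Y$.
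\end{thm}
{\it Proof: } We may assume $\mu_2-\mu_1=\nabla U$ with $U\in C^{s+2}$. For small $\lambda>0$, put $w=\lambda e^U/(1+\lambda e^U)$ and $N=I+we_1(e_2-e_1)^\top$. Put $\mu_1'=\mu_1+w\nabla U$ and leave the other drifts unchanged. Since $\nabla w=w(1-w)\nabla U$, Lemma~\ref{conj} applies. It gives $q'_{12}=(1+\lambda e^U)q_{12}$, and $\theta'\to\theta$ in $C^s$ as $\lambda\to0$. \hfill////

\section{An upper bound for the information}
Here we show that the data are sensitive to $Q$ only through its $H^{-1}$ norm. No condition on $\delta(\mu)$ is needed. By revealing $X$ at integer times, we avoid any use of filter stability.

\begin{thm}\label{KL}
For $\theta,\theta'\in\Theta$ and $T\geq1$, we have $\|p-p'\|\leq C|\theta-\theta'|_*$, and the relative entropy satisfies
\[
 \mathrm{KL}(P_T^{\theta'},P_T^\theta)\leq CT|\theta-\theta'|_*^2.
\]
The bound remains valid if $X_0,X_1,X_2,\dots$ are added to the observation.
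\end{thm}
{\it Proof: } Let $\Xi$ and $\Xi'$ solve (\ref{Xi}) for $\theta$ and $\theta'$ with the same $W$. Regard them as random functions of the starting point $y$, and put
\[
 \zeta=\sup_{y\in\T,\ t\leq1,\ i,j}\bigl\{1+|\Xi_t|+|\Xi_t^{-1}|+|\Xi_t'|+1/(\Xi_1)_{ji}\bigr\}.
\]
We claim that $E^0[\zeta^n]\leq C_n$ for all $n$. For fixed $y$, the processes $\Xi,\Xi^{-1},\Xi'$ solve linear equations with bounded coefficients, so their suprema in $t$ have all moments. The bounds on the rates give $\pi:=P^0(X_1=e_j|Y)\geq c$. By (\ref{dens}) and Jensen's inequality,
\[
 (\Xi_1)_{ji}^{-n}\leq\pi^{-n-1}E^0[\Lambda_1^{-n}|Y],
\]
so the reciprocals have all moments too. The coefficients are H\"older continuous in $y$. By the inequalities of Burkholder and Gronwall, the $n$-th moment of the supremum in $t$ of the increment of each process between $y$ and $y'$ is at most $C_n|y-y'|^{n\min\{s,1\}}$. H\"older's inequality extends this to the reciprocals. Kolmogorov's criterion proves the claim.

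Let $g\in C^{s+2}$ be the matrix solution of $(1-\Delta)g=2(Q'-Q)$. Then $\|g\|_{H^1}=2\|Q'-Q\|_{H^{-1}}$. Put $N=I+g$ and $\mathcal{U}_t=\Xi_t^{-1}N(Y_t)\Xi_t'$. By It\^o's formula,
\[
 \dd\mathcal{U}_t=\Xi_t^{-1}\Bigl(r_0(Y_t)\dd t+\sum_ar_a(Y_t)\dd W^a_t\Bigr)\Xi_t',
\]
where
\[
 r_a=\partial_aN+N\mu'^a-\mu^aN,\qquad
 r_0=\tfrac12\Delta N+NQ'-QN+\sum_a(\partial_aN\,\mu'^a-\mu^ar_a).
\]
Since $\frac12\Delta g+Q'-Q=g/2$, each of $r_0,\dots,r_d$ is bounded pointwise by $C(|g|+|\nabla g|+|\mu-\mu'|)$. Its $L^2$ norm is therefore at most $C|\theta-\theta'|_*$.

We now take $L^2$ norms in the starting point $y$. By translation invariance, $\|\Xi_t^{-1}r_a(\cdot+W_t)\Xi_t'\|\leq\zeta^2\|r_a\|$. Burkholder's inequality in the Hilbert space $L^2(\T)$ gives $E^0\|\mathcal{U}_1-\mathcal{U}_0\|^4\leq C|\theta-\theta'|_*^4$. Moreover,
\[
 \Xi_1'-\Xi_1=\Xi_1g(Y_0)-g(Y_1)\Xi_1'+\Xi_1(\mathcal{U}_1-\mathcal{U}_0).
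\]
Start both systems from $p'$. By (\ref{dens}), the $\chi^2$ divergence between the two laws of $(Z_0,Y_{[0,1]},X_1)$ is
\begin{align*}
 \chi^2&=\sum_{i,j}\int p_i'(y)E^0\Bigl[\frac{(\Xi_1'-\Xi_1)_{ji}^2}{(\Xi_1)_{ji}}\Bigr]\dd y\\
 &\leq CE^0\bigl[\zeta^3(\|g\|^2+\|\mathcal{U}_1-\mathcal{U}_0\|^2)\bigr]\leq C|\theta-\theta'|_*^2.
\end{align*}

Let $\tilde p=p'S_1$ be the density of $Z_1$ under $\theta$ started from $p'$. It is bounded, and $\chi^2$ decreases when we pass to $Z_1$. Hence $\|p'-\tilde p\|^2\leq C\chi^2$. Since $p'-p=\sum_{n\geq0}(p'-\tilde p)S_n$, Lemma~\ref{basic} gives $\|p'-p\|^2\leq C\chi^2$. By the chain rule, the relative entropy of $(Y_{[0,n]},X_0,\dots,X_n)$ is at most $\mathrm{KL}(p',p)+n\chi^2\leq Cn\chi^2$. Take $n=\lceil T\rceil$. \hfill////

\section{Moments of the past and the future}
Here we introduce the statistics on which the estimator is built. Consider the functionals
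\[
 \int w(u-t)\prod_{l=0}^n\varphi_l(Y_{u+t_l})\,\dd u .
\]
The times $0=t_0<\dots<t_n$ are rational, and the $\varphi_l$ belong to the real Fourier basis. The weight $w$ runs through a fixed sequence of probability densities in $C_c^\infty(0,1)$ whose supports shrink to $0$. Enumerate these functionals, putting the constant $1$ first, and let $G_t\in\R^m$ consist of the first $m$. The process $G$ and its time derivative $\dot G$ are bounded. They depend on $Y_{[t,t+\tau]}$ for some integer $\tau$. Let $F_t$ be the same vector of functionals applied to the reversed path $(Y_{t-u})_{u\geq0}$.

Let $B(y)$ be the $k\times m$ matrix with rows $E[G_0^\top|Z_0=(e_i,y)]$. Let $B^*$ be the corresponding matrix for $\theta^*$, and put $A=B^{*\top}\diag(p)$. If $\iota$ is the first basis vector of $\R^m$, then $B\iota=\one$.

\begin{lem}\label{rank}
Let $\mathcal{K}$ be a closed subset of $\Theta$ consisting of minimal systems, for example $\Theta_*$. There is $m$ such that, uniformly on $\mathcal{K}\times\T$, the $k$-th singular values of $A(y)$ and $B(y)$ are at least $c$. Moreover,
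\[
 \|A\|_{C^{s+1}}+\|B\|_{C^{s+2}}+\|\mathcal{L}B\|_{C^{s+2}}\leq C.
\]
\end{lem}
{\it Proof: } A column of $B$ is $\int w(u)S_uf\,\dd u$ with $f$ of the form (\ref{words}). The corresponding column of $\mathcal{L}B$ is $-\int w'(u)S_uf\,\dd u$. The norm bounds follow from Lemma~\ref{basic}, applied to $\theta$ and $\theta^*$.

Every element of $\mathcal{V}$ is a uniform limit of linear combinations of such columns. So for each $(\theta,y)\in\mathcal{K}\times\T$, both matrices have rank $k$ once $m$ is large. By (\ref{Xi}), (\ref{dens}) and Gronwall's inequality, $B$ is continuous in $(\theta,y)$. The map $\theta\mapsto p$ is continuous into $L^2$ by Theorem~\ref{KL} and bounded in $C^{s+1}$, hence continuous into $C^1$. So $\theta\mapsto\theta^*$ is continuous in the uniform norm, and $A$ is continuous in $(\theta,y)$. Compactness completes the proof. \hfill////\\

Conversely, the columns of $B(y)$ lie in $V(y)$, so a system is minimal if $A$ and $B$ have rank $k$ everywhere. We now fix $\mathcal{K}$ and $m$, and define the $m\times m$ matrix functions
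\[
 H=AB,\qquad J_a=A(\partial_a+\mu^a)B,\qquad M=A\mathcal{L}B .
\]
For $T\geq T_0=2\tau+1$, $n=\lfloor T\rfloor-2\tau$ and a bounded function $\varphi$ on $\T$, put
\begin{gather*}
 H_T(\varphi)=\frac1n\int_\tau^{\tau+n}\varphi(Y_t)F_tG_t^\top\dd t,\qquad
 M_T(\varphi)=\frac1n\int_\tau^{\tau+n}\varphi(Y_t)F_t\dot G_t^\top\dd t,\\
 J_{a,T}(\varphi)=\frac1n\Bigl\{\mathcal{J}_{\tau+n}G_{\tau+n}^\top-\int_\tau^{\tau+n}\mathcal{J}_t\dot G_t^\top\dd t\Bigr\},\qquad
 \mathcal{J}_t=\int_\tau^t\varphi(Y_u)F_u\,\dd Y^a_u .
\end{gather*}
The expression in braces is the anticipating integral $\int\varphi(Y)FG^\top\dd Y^a$, defined by parts. All of these statistics are functions of $Y_{[0,T]}$.

\begin{lem}\label{mom}
These statistics have means $\int\varphi H$, $\int\varphi M$ and $\int\varphi J_a$ respectively. Their entries have variances at most $C\|\varphi\|^2/T$.
\end{lem}
{\it Proof: } Let $\mathcal{F}_t$ be generated by the past of $Z$. The Markov property gives $E[G_t^\top|\mathcal{F}_t]=X_t^\top B(Y_t)$ and $E[\dot G_t^\top|\mathcal{F}_t]=X_t^\top\mathcal{L}B(Y_t)$. By time reversal, $E[F_tX_t^\top f(Y_t)]=\int Af$ for any bounded matrix function $f$ with $k$ rows. This gives the first two means. By It\^o's formula, the process $\mathcal{J}_tX_t^\top B(Y_t)$ has drift
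\[
 \mathcal{J}_tX_t^\top\mathcal{L}B(Y_t)+\varphi(Y_t)F_tX_t^\top(\mu^aB+\partial_aB)(Y_t),
\]
which gives the third.

Each statistic is the average of the $n$ corresponding expressions over the intervals $[l,l+1]$. Such an expression depends only on $Z_{[l-\tau,l+1+\tau]}$. Its second moment is at most $C\|\varphi\|^2$, because $p$, $\mu$, $F$, $G$ and $\dot G$ are bounded. By Lemma~\ref{basic}, the covariance of the terms $l$ and $l'$ is at most $Ce^{-c|l-l'|}\|\varphi\|^2$. \hfill////\\

Let $K$ be an even Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. For $h\leq1$, let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$. Put $\hat H_h(y)=H_T(K_h(y-\cdot))$, and define $\hat J_{a,h}$ and $\hat M_h$ likewise. For a drift $\nu$, write $J_a^\nu=A(\partial_a+\nu^a)B$.

Although $J_a$ is only of class $C^s$, the next lemma gives a bias of order $h^{s+1}$. It does so by moving the target to a smoothed drift while keeping $A$ and $B$.

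\begin{lem}\label{bias}
With $\nu=K_h*\mu$,
\[
 E\Bigl[\|\hat H_h-H\|^2+\|\hat M_h-M\|^2+\sum_a\|\hat J_{a,h}-J_a^\nu\|^2\Bigr]\leq C\Bigl(h^{2s+2}+\frac1{Th^d}\Bigr).
\]
\end{lem}
{\it Proof: } The variance term follows from Lemma~\ref{mom}, as $\|K_h\|^2\leq Ch^{-d}$. The functions $H$, $M$ and $A\partial_aB$ are bounded in $C^{s+1}$, so their bias is $O(h^{s+1})$. The rest of $J_a$ is a sum of products $uv$, with $u=Ae_ie_i^\top B\in C^{s+1}$ and $v=\mu_i^a\in C^s$. We have
\[
 K_h*(uv)(y)-u(y)(K_h*v)(y)=\int_{\R^d}K(x)\{u(y-hx)-u(y)\}v(y-hx)\,\dd x .
\]
By Taylor's formula, $\{u(y+z)-u(y)\}v(y+z)$ is a polynomial in $z$ without constant term, plus $O(|z|^{s+1}+|z|^{2s+1})$. All moments of $K$ of positive order vanish, so the integral is $O(h^{s+1})$. \hfill////

\section{A spectral reconstruction}
Here we recover $B$ from approximate moments. The argument is deterministic. Let $A$ and $B$ be as in Lemma~\ref{rank}, and let $\nu$ be a drift with $\|\nu\|_{C^s}\leq C$. Write ${}^+$ for the Moore--Penrose inverse, so that $H^+=B^+A^+$. Define
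\begin{gather*}
 \Pi=H^+H=B^+B,\qquad \Gamma_a=H^+J^\nu_a=B^+(\partial_a+\nu^a)B,\\
 \Omega_a=\Gamma_a-(I-\Pi)\Gamma_a^\top,\qquad L=H^+M=B^+\mathcal{L}B .
\end{gather*}
Since $BB^+=I$ and $B\iota=\one$, the coefficients are determined by $B$ through
\begin{equation}\label{rec}
 \nu^a\one=B\Gamma_a\iota,\qquad
 Q^\top=\Bigl(BL-\frac12\Delta B-\sum_a\mu^a\partial_aB\Bigr)B^+ .
\end{equation}
We also have
\begin{equation}\label{dB}
 \partial_aB=B\Omega_a-\nu^aB,\qquad\partial_aB^+=B^+\nu^a-\Omega_aB^+ .
\end{equation}
The first identity holds because $B\Omega_a=B\Gamma_a$. The second follows from the first and
\[
 \partial_aB^+=-B^+(\partial_aB)B^+ +(I-\Pi)(\partial_aB)^\top(BB^\top)^{-1}.
\]

The true values of $B$, $H$, $J^\nu$ and $M$ lie in compact sets determined by the constants of Lemma~\ref{rank} and the bound on $\nu$. Given a map that is smooth near such a set, we {\it truncate} it by multiplying by a smooth cutoff equal to $1$ on a neighbourhood of the set. A truncated map $\Psi$ is bounded and Lipschitz, and the chain rule gives
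\begin{equation}\label{chain}
 \|\Psi(f)-\Psi(f_0)\|_{H^1}\leq C(1+\|\nabla f_0\|_\infty)\|f-f_0\|_{H^1}.
\end{equation}
Given square integrable $\hat H,\hat J_a,\hat M$, define $\hat\Pi,\hat\Gamma_a,\hat\Omega_a,\hat L$ by the truncated versions of the formulas in terms of $H,J^\nu,M$ above. For $H^+$ we use the inverse of the best rank $k$ approximation of $\hat H$. With
\[
 \eta=\|\hat H-H\|+\sum_a\|\hat J_a-J^\nu_a\|,
\]
the errors of $\hat\Pi$, $\hat\Gamma_a$ and $\hat\Omega_a$ are bounded by $C$ uniformly and by $C\eta$ in $L^2$.

For $\Phi\in H^1(\T;\R^{m\times m})$, put
\[
 \mathcal{D}\Phi=\bigl((\partial_a\Phi+[\Omega_a,\Phi])_{a=1}^d,\ \Phi-\Pi\Phi\Pi\bigr),
\]
where $[\cdot,\cdot]$ is the commutator. Define $\hat{\mathcal{D}}$ in the same way from $\hat\Omega_a$ and $\hat\Pi$. Let $\Phi_i=B^+e_ie_i^\top B$. These are idempotents of rank one with $\mathrm{tr}(\Phi_i\Phi_j)=\delta_{ij}$. Let $\mathcal{N}$ be their linear span.

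\begin{lem}\label{gap}
We have $\mathcal{D}\Phi_i=0$. If $\delta(\nu)\geq1/(2R)$, then $\|\Phi\|_{H^1}\leq C\|\mathcal{D}\Phi\|$ for every $\Phi$ orthogonal to $\mathcal{N}$ in $L^2$.
\end{lem}
{\it Proof: } The first claim follows from (\ref{dB}). Put $N=B\Phi B^+$, so that $\Pi\Phi\Pi=B^+NB$. By (\ref{dB}),
\[
 \partial_aN+[\nu^a,N]=B(\partial_a\Phi+[\Omega_a,\Phi])B^+ .
\]
Thus $\|\nabla N_{ij}+(\nu_i-\nu_j)N_{ij}\|\leq C\|\mathcal{D}\Phi\|$. By Poincar\'e's inequality, each $N_{ii}$ is within $C\|\mathcal{D}\Phi\|$ of a constant.

For $i\neq j$, the field $v=\nu_i-\nu_j$ lies in a compact subset of $C^0$ that contains no gradient. We claim that $\|u\|\leq C\|\nabla u+vu\|$ for all $u\in H^1$, uniformly in such $v$. Otherwise Rellich's theorem yields such a $v$ and $u\neq0$ with $\nabla u=-vu$. Sobolev embedding, applied repeatedly, shows that $u\in C^1$. Along every line $u$ solves a linear differential equation, so it never vanishes. Then $v=-\nabla\log|u|$, a contradiction.

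Hence $\|N_{ij}\|\leq C\|\mathcal{D}\Phi\|$ for $i\neq j$, and $\Phi$ is within $C\|\mathcal{D}\Phi\|$ of $\mathcal{N}$ in $L^2$. Finally, $\|\nabla\Phi\|\leq\|\mathcal{D}\Phi\|+C\|\Phi\|$. \hfill////\\

The reconstruction has three steps. Ties are broken measurably.
\begin{enumerate}
\item Let $\hat{\mathcal{N}}$ be spanned by the first $k$ eigenfunctions in $L^2$ of the quadratic form $\|\hat{\mathcal{D}}\Phi\|^2$.
\item In the $k$ dimensional ball $\{\Phi\in\hat{\mathcal{N}}:\|\Phi\|\leq C_0\}$, choose $\hat\Phi$ to minimize $\int\kappa(\Phi(y))\dd y$, where
\[
 \kappa(\Phi)=\min\Bigl\{1,\ \sum_{l=1}^k\Bigl|\mathrm{tr}\,\Phi^l-\sum_{i=1}^ki^l\Bigr|\Bigr\}.
\]
The constant $C_0$ is an upper bound for $\|\sum_ii\Phi_i\|$ over $\mathcal{K}$.
\item Put $\hat B=\Psi(\hat\Phi)$. The $i$-th row of $\Psi(\Phi)$ is the left eigenvector of $\Phi$ for the eigenvalue nearest to $i$, normalized to have first entry $1$. This map is smooth near the compact set of possible values of $B^+\diag(1,\dots,k)B$, and we truncate it.
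\end{enumerate}

\begin{thm}\label{stab}
If $\delta(\nu)\geq1/(2R)$, then $\|\hat B-\sigma B\|_{H^1}\leq C\eta$ for some permutation matrix $\sigma$.
\end{thm}
{\it Proof: } Testing with constant matrices shows that the first $k$ eigenvalues are bounded by $C$. So $\|\hat\Phi\|_{H^1}$ and $\|\hat B\|_{H^1}$ are always bounded by $C$, and we may assume that $\eta$ is small.

The operator $\hat{\mathcal{D}}-\mathcal{D}$ is a multiplication, with coefficients bounded by $C$ uniformly and by $C\eta$ in $L^2$. Since $\Phi_i$ is bounded, $\|\hat{\mathcal{D}}\Phi_i\|\leq C\eta$. By H\"older's inequality and the embedding $H^1\subset L^{2(d+2)/d}$,
\begin{equation}\label{pert}
 \|(\hat{\mathcal{D}}-\mathcal{D})\Phi\|\leq C\eta^{2/(d+2)}\|\Phi\|_{H^1}.
\end{equation}
By Lemma~\ref{gap} and the min-max principle, the $(k+1)$-th eigenvalue is therefore at least $c$. Let $\tilde\Phi_i$ be the $L^2$ projection of $\Phi_i$ onto $\hat{\mathcal{N}}$. The spectral theorem gives
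\[
 c\|\Phi_i-\tilde\Phi_i\|\leq\|\hat{\mathcal{D}}(\Phi_i-\tilde\Phi_i)\|\leq\|\hat{\mathcal{D}}\Phi_i\|\leq C\eta,
\]
and so $\|\Phi_i-\tilde\Phi_i\|_{H^1}\leq C\eta$. Since $\mathrm{tr}(\Phi_i\Phi_j)=\delta_{ij}$, the $\tilde\Phi_i$ form a basis of $\hat{\mathcal{N}}$, and $\hat\Phi=\sum_ix_i\tilde\Phi_i$ with $|x|\leq C$. Put $\Phi_x=\sum_ix_i\Phi_i=B^+\diag(x)B$. Then $\|\hat\Phi-\Phi_x\|_{H^1}\leq C\eta$.

The function $\kappa$ is bounded and locally Lipschitz, and it vanishes at $\sum_ii\Phi_i$. Comparing $\hat\Phi$ with the admissible point $\sum_ii\tilde\Phi_i$, we get $\int\kappa(\hat\Phi)\leq C\eta$. Hence $\int\kappa(\Phi_x)\leq C\eta$. But $\mathrm{tr}\,\Phi_x^l=\sum_ix_i^l$ is constant. By Newton's identities, $x$ is close to a permutation of $(1,\dots,k)$. The rows of $B$ are left eigenvectors of $\Phi_x$ with eigenvalues $x_i$ and first entry $1$, and the other eigenvalues are zero. So $\Psi(\Phi_x)=\sigma B$ exactly, for a constant $\sigma$. The result follows from (\ref{chain}). \hfill////

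\section{The Hellinger distance and the minimax rates}
Here we prove the main theorems, with $\mathcal{K}=\Theta_*$. We write $d_H^2(P,P')=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$. Note that $\sigma B$ is the matrix $B$ of a relabelled system, and that relabelling does not change $H$, $J_a$ or $M$.

\begin{thm}\label{hel}
For all $\theta,\theta'\in\Theta_*$ and $T\geq T_0$,
\[
 c\min\{1,T\rho(\theta,\theta')^2\}\leq d_H^2(P_T^\theta,P_T^{\theta'})\leq C\min\{1,T\rho(\theta,\theta')^2\}.
\]
\end{thm}
{\it Proof: } The upper bound follows from Theorem~\ref{KL}, as $d_H^2\leq\min\{2,\mathrm{KL}\}$.

For the lower bound, suppose that a statistic has variance at most $v$ under both laws and that its means differ by $b$. Centre it at the midpoint of the means. The Cauchy--Schwarz inequality then gives $d_H^2\geq b^2/(4v+b^2)$. Let $\varphi$ be the entry of $H-H'$, $J_a-J_a'$ or $M-M'$ with the largest $L^2$ norm, and call this norm $\beta$. By Lemma~\ref{mom}, the corresponding entry of $H_T(\varphi)$, $J_{a,T}(\varphi)$ or $M_T(\varphi)$ has $b=\beta^2$ and $v\leq C\beta^2/T$. So $d_H^2\geq c\min\{1,T\beta^2\}$.

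It remains to show that $\rho(\theta,\theta')\leq C\beta$. Run the reconstruction on $\hat H=H'$ and $\hat J_a=J_a'$. Apply Theorem~\ref{stab} twice: for $\theta'$, where $\eta=0$, and for $\theta$, where $\eta\leq C\beta$. After relabelling, we get $\|B-B'\|_{H^1}\leq C\beta$. The first formula in (\ref{rec}) gives $\|\mu-\mu'\|\leq C\beta$. In the second formula, all terms differ by at most $C\beta$ in $L^2$, except
\[
 (\Delta B)B^+-(\Delta B')B'^+=\Delta(B-B')\,B^+ +(\Delta B')(B^+-B'^+).
\]
This is at most $C\beta$ in $H^{-1}$, because $B^+$ is bounded in $C^1$ and $\Delta B'$ is bounded. \hfill////

\begin{rem}\upshape
A system $\theta$ with $\delta(\mu)>0$ is identifiable up to relabelling among all systems with $k$ states. Indeed, a system $\theta'$ with the same law has the same moments, so $A'$ and $B'$ have rank $k$. By Lemma~\ref{gap}, each $\Phi_i'$ is an idempotent of rank one in $\mathcal{N}$, hence one of the $\Phi_j$. So $B'=\sigma B$, and (\ref{rec}) applies. Together with Theorem~\ref{nonid}, this shows that for $\mu\in C^{s+1}$ identifiability is equivalent to $\delta(\mu)>0$.
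\end{rem}

We now define the estimator. Put $h=T^{-1/(2s+d+2)}$ and $h_1=T^{-1/(2s+d)}$. Compute $\hat B$ and $\hat L$ from $\hat H_h,\hat J_{a,h},\hat M_h$, and compute $\hat\Gamma_a$ from $\hat H_{h_1},\hat J_{a,h_1}$. Let
\begin{equation}\label{est}
 \hat\mu^a\one=\hat B\hat\Gamma_a\iota,\qquad
 \hat Q^\top=\Bigl(\hat B\hat L-\frac12\Delta(K_h*\hat B)-\sum_a\hat\mu^a\partial_a\hat B\Bigr)\hat B^+,
\end{equation}
where the last inverse is truncated.

\begin{thm}\label{minimax}
For all large $T$, the estimator (\ref{est}) satisfies
\[
 \sup_{\theta\in\Theta_*}E^\theta\min_\sigma\Bigl\{T^{\frac{2s}{2s+d}}\|\hat\mu-\mu^\sigma\|^2+T^{\frac{2s}{2s+d+2}}\|\hat Q-Q^\sigma\|^2\Bigr\}\leq C.
\]
Conversely, any estimators $\tilde\mu$ and $\tilde Q$ satisfy
\[
 \sup_{\theta\in\Theta_*}E^\theta\min_\sigma\|\tilde\mu-\mu^\sigma\|^2\geq cT^{-\frac{2s}{2s+d}},\qquad
 \sup_{\theta\in\Theta_*}E^\theta\min_\sigma\|\tilde Q-Q^\sigma\|^2\geq cT^{-\frac{2s}{2s+d+2}},
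\]
even if they also use the values of $X$ at integer times.
\end{thm}
{\it Proof: } Let $\nu=K_h*\mu$. It is bounded in $C^s$ and $\|\nu-\mu\|_\infty\leq Ch^s$, so $\delta(\nu)\geq1/(2R)$ for large $T$. By Lemma~\ref{bias} and Theorem~\ref{stab}, after a relabelling that depends on the data,
\[
 E\|\hat B-B\|_{H^1}^2+E\|\hat L-L\|^2\leq Ch^{2s+2}.
\]
Lemma~\ref{bias} with bandwidth $h_1$, together with $\|K_{h_1}*\mu-\mu\|_\infty\leq Ch_1^s$, gives $E\|\hat\Gamma_a-H^+J_a\|^2\leq Ch_1^{2s}$. The matrices $\hat B$ and $\hat\Gamma_a$ are bounded, and $h^{s+1}\leq h_1^s$. So (\ref{rec}) with $\nu=\mu$ yields $E\|\hat\mu-\mu\|^2\leq Ch_1^{2s}$. Next,
\begin{align*}
 \|\Delta(K_h*\hat B)-\Delta B\|&\leq Ch^{-1}\|\hat B-B\|_{H^1}+Ch^s,\\
 \|\hat\mu^a\partial_a\hat B-\mu^a\partial_aB\|&\leq C\|\hat B-B\|_{H^1}+C\|\hat\mu-\mu\|.
\end{align*}
Hence the expressions in parentheses in (\ref{est}) and (\ref{rec}) differ by at most $Ch^{2s}$ in mean square. The one in (\ref{rec}) is bounded, $\hat B^+$ is bounded, and $\|\hat B^+-B^+\|\leq C\|\hat B-B\|$. Therefore $E\|\hat Q-Q\|^2\leq Ch^{2s}$.

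For the lower bounds, let $\theta^\circ$ have $\mu_i=(2i,0,\dots,0)$ and all off-diagonal rates equal to $1$. A $C^s$ neighbourhood of $\theta^\circ$ lies in $\Theta_*$. Take $0\neq\psi\in C_c^\infty((0,1)^d)$, an integer $n$, a small constant $\alpha>0$, and
\[
 f_\omega(y)=\alpha n^{-s}\sum_{l\in\{0,\dots,n-1\}^d}\omega_l\,(\partial_1\psi)(ny-l),\qquad\omega_l\in\{0,1\}.
\]
Then $\|f_\omega\|_{C^s}\leq C\alpha$ and $\|f_\omega\|\leq C\alpha n^{-s}$. Also $\|f_\omega\|_{H^{-1}}\leq C\alpha n^{-s-1}$, because $f_\omega$ is the derivative of a function of this size. The Varshamov--Gilbert bound gives $2^{n^d/8}$ choices of $\omega$ with pairwise distances $\|f_\omega-f_{\omega'}\|\geq c\alpha n^{-s}$.

Add $f_\omega$ to $q_{21}$, subtract it from $q_{11}$, and take $n=\lceil T^{1/(2s+d+2)}\rceil$. The Q matrices remain separated under relabelling. Indeed, if the perturbed rate is moved to another entry, the squared distance is at least $\|f_\omega\|^2+\|f_{\omega'}\|^2\geq\|f_\omega-f_{\omega'}\|^2/2$. By Theorem~\ref{KL}, the relative entropy with respect to $\theta^\circ$ is at most $C\alpha^2Tn^{-2s-2}\leq C\alpha^2n^d$. For small $\alpha$, Theorem~2.5 of \cite{Ts} gives the bound for $Q$.

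For $\mu$, add $f_\omega$ to the first coordinate of $\mu_1$ and take $n=\lceil T^{1/(2s+d)}\rceil$. The relative entropy is at most $C\alpha^2Tn^{-2s}\leq C\alpha^2n^d$. A nontrivial relabelling moves the drifts by at least $1$, so the same argument applies. \hfill////

\begin{rem}\upshape
The estimator uses $k$, $s$ and $R$, and we do not address adaptation. The number $m$ and the constants are obtained by compactness and are not explicit.
\end{rem}

\section{The case of known drifts}
Here we fix a known drift $\mu\in C^{s+1}$, with no condition on $\delta(\mu)$. We call $Q$ {\it identifiable} if no system $(\mu,Q')$ with $Q'\neq Q$ has the same law of $Y$. Consider the following condition on $\mu$.
\begin{quote}
(N)\quad If $N\in C^1(\T;\R^{k\times k})$ satisfies $\partial_aN+[\mu^a,N]=0$ for all $a$ and $N\one=0$, then $N=0$.
\end{quote}

\begin{thm}\label{known}
Let $\mu\in C^{s+1}$.
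\begin{enumerate}
\item $Q$ is identifiable if and only if $(\mu,Q)$ is minimal and {\rm(N)} holds.
\item Let $\mathcal{K}$ be a closed subset of $\{Q:(\mu,Q)\in\Theta\}$ all of whose elements are identifiable. Then for all large $T$, uniformly in $Q,Q'\in\mathcal{K}$,
\[
 d_H^2(P_T^{(\mu,Q)},P_T^{(\mu,Q')})\asymp\min\{1,T\|Q-Q'\|_{H^{-1}}^2\},
\]
and there is an estimator with $\sup_{\mathcal{K}}E\|\hat Q-Q\|^2\leq CT^{-2s/(2s+d+2)}$. This rate is optimal if $\mathcal{K}$ contains a $C^s$ ball of Q matrices.
\end{enumerate}
\end{thm}
{\it Proof: } We first prove necessity in 1. Let $\lambda>0$ be small.

Suppose $V\neq\R^k$. By Theorem~\ref{bundle}, there is a nonzero $b\in C^{s+2}$ with $b(y)\perp V(y)$ for all $y$. Put $Q'^\top=Q^\top+\lambda e_1b^\top$. Since $\one\in V(y)$, the pair $(\mu,Q')$ is a system. We have $\mathcal{L}'=\mathcal{L}$ on $\mathcal{V}$, and $S_t$ preserves $\mathcal{V}$. Hence $S_t'=S_t$ on $\mathcal{V}$, and the functions (\ref{words}) agree for the two systems. So $Y$ has the same law from every starting point and, by ergodicity, the same stationary law.

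Suppose $V^*\neq\R^k$. Take a nonzero $b\in C^{s+2}$ with $b\perp V^*$, and put $Q'=Q+\lambda(e_1-e_2)b^\top\diag(p)^{-1}$. Then $(Q'-Q)\diag(p)f=0$ for $f\in\mathcal{V}^*$. Taking $f=\one$, we see that $p$ is also stationary for $Q'$. The generators of the reversed systems then agree on $\mathcal{V}^*$, and the previous argument applies to them.

Suppose that $(\mu,Q)$ is minimal and that $N\neq0$ violates (N). Then $N\in C^{s+2}$. Lemma~\ref{conj}, applied to $I+\lambda N$, gives a system $(\mu,Q')$ with the same law. If $Q'=Q$, then $N$ commutes with $S_t$. Since $N\one=0$, it vanishes on $\mathcal{V}$, which contradicts minimality. So $Q'\neq Q$.

Next we prove 2, using only minimality and (N). In Section~5 take $\nu=\mu$. For $k\times m$ matrix functions $\Phi$, put
\[
 \mathcal{D}_0\Phi=\bigl((\partial_a\Phi+\mu^a\Phi-\Phi\Omega_a)_{a=1}^d,\ \Phi(I-\Pi),\ \Phi\iota\bigr),
\]
so that $\mathcal{D}_0B=(0,0,\one)$. With $N=\Phi B^+$, (\ref{dB}) gives
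\[
 \partial_aN+[\mu^a,N]=(\partial_a\Phi+\mu^a\Phi-\Phi\Omega_a)B^+,\qquad N\one=\Phi\Pi\iota .
\]
By (N) and Rellich's theorem, as in Lemma~\ref{gap},
\[
 \|N\|\leq C\Bigl(\sum_a\|\partial_aN+[\mu^a,N]\|+\|N\one\|\Bigr)\leq C\|\mathcal{D}_0\Phi\|.
\]
Since $\Phi=NB+\Phi(I-\Pi)$, we obtain $\|\Phi\|_{H^1}\leq C\|\mathcal{D}_0\Phi\|$. For small $\eta$, the estimate (\ref{pert}) shows that the same bound holds for the estimated operator $\hat{\mathcal{D}}_0$.

Minimize $\|\hat{\mathcal{D}}_0\Phi-(0,0,\one)\|$ over a fixed ball of $H^1$ containing all possible $B$. Let $\hat B$ be the image of a minimizer under the truncated identity map. The residual at $B$ is at most $C\eta$, so $\|\hat B-B\|_{H^1}\leq C\eta$ for small $\eta$. For larger $\eta$ the bound is trivial. This replaces Theorem~\ref{stab}, now with no permutation. Since $\mu\in C^{s+1}$, Lemma~\ref{bias} holds with $\nu=\mu$. The proofs of Theorems~\ref{hel} and~\ref{minimax} now apply with $\hat\mu=\mu$. For the lower bound, add $f_\omega$ to the centre of the ball.

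Finally, let $(\mu,Q)$ be minimal, let (N) hold, and let $(\mu,Q')$ have the same law. Then $H'=H$ has rank $k$, so $(\mu,Q')$ is minimal. Apply 2 to $\{Q,Q'\}$, with $R$ enlarged, to get $Q'=Q$. \hfill////

\begin{rem}\upshape
Let $\mu_i=v+\nabla U_i$, with periodic potentials $U_i$ and a common load $v$. The solutions of $\partial_aN+[\mu^a,N]=0$ are $N_{ij}=c_{ij}e^{U_j-U_i}$. So (N) says that $e^{U_1},\dots,e^{U_k}$ are linearly independent. By (\ref{transport}), the system is then minimal if the functions $p_ie^{-U_i}$ are also linearly independent. This is the case for $v=0$ and $q_{ji}=e^{U_j-U_i}$, where $p_i\propto e^{2U_i}$. Since $p$ is continuous in $Q$, it remains so on a $C^s$ ball around this Q matrix.
\end{rem}

\section{The EM algorithm}
Here we return to finite dimensional models. Let $\theta$ be a $C^s$ interior point of $\Theta_*$. Consider the systems $\theta+(\dot\mu(\xi),\dot Q(\xi))$ for small $\xi\in\R^n$, where $\xi\mapsto(\dot\mu,\dot Q)\in C^s$ is linear and injective.

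The stationary density is smooth in $\xi$, since it belongs to a simple isolated eigenvalue. By the likelihood formula in Theorem~3.1 of \cite{F}, the model with $Z$ observed on $[0,T]$ is differentiable in quadratic mean at $\xi=0$. Its Fisher information is given by
\[
 \xi^\top\mathcal{I}^c_T\xi=T\sum_i\int\Bigl(|\dot\mu_i|^2+\sum_{j\neq i}\frac{\dot q_{ji}^2}{q_{ji}}\Bigr)p_i+\sum_i\int\frac{\dot p_i^2}{p_i}.
\]
Differentiability in quadratic mean is inherited by the observation of $Y$ alone~\cite{LY}. Let $\mathcal{I}_T$ be the corresponding information, and put
\[
 \gamma=\min_{\xi\neq0}\frac{\xi^\top\mathcal{I}_T\xi}{\xi^\top\mathcal{I}_T^c\xi}.
\]
The number $1-\gamma$ is the largest fraction of missing information. It governs the local rate of convergence of the EM algorithm~\cite{DLR}.

\begin{cor}
For $T\geq T_0$, with constants independent of $n$ and of the family,
\[
 \xi^\top\mathcal{I}_T\xi\asymp T\bigl(\|\dot\mu(\xi)\|^2+\|\dot Q(\xi)\|_{H^{-1}}^2\bigr).
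\]
In particular, $\mathcal{I}_T/T$ is positive definite uniformly in $T$. If only $Q$ varies, then $\gamma\leq Cn^{-2/d}$. If the off-diagonal entries of $\dot Q$ range over all trigonometric polynomials up to a given degree, then also $\gamma\geq cn^{-2/d}$.
\end{cor}
{\it Proof: } The squared Hellinger distance between the parameters $t\xi$ and $0$ is $t^2\xi^\top\mathcal{I}_T\xi/4+o(t^2)$. For small $t$, the minimum defining $\rho$ is attained at the identity. So the first claim follows from Theorem~\ref{hel}.

Let $\dot\mu=0$. Theorem~\ref{KL} gives $\|\dot p\|\leq C\|\dot Q\|$, so $\xi^\top\mathcal{I}_T^c\xi\asymp T\|\dot Q\|^2$. Hence $\gamma\asymp\min_\xi\|\dot Q\|_{H^{-1}}^2/\|\dot Q\|^2$. Any $n$ dimensional space contains a nonzero element orthogonal to the first $n-1$ matrix-valued eigenfunctions of $-\Delta$. For this element the ratio is at most $Cn^{-2/d}$. For trigonometric polynomials of degree at most $l$, the ratio is at least $c(1+l)^{-2}$, and $n\asymp(1+l)^d$. \hfill////\\

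Thus, on $\Theta_*$, the information matrix is always nonsingular, but the fraction of missing information tends to one as the model for the rates is refined. No choice of basis functions avoids this.

\end{document}
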